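# Entanglement Spectra of Born-Weighted Random Tensor Networks at Fixed Bond Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study large random tensor networks on $\mathbb Z^d$ with an arbitrary fixed link state and Gaussian tensors weighted by the Born rule. For a boundary region cut from a convex domain by a hyperplane, we prove that the entropy per unit area converges to a surface tension. Every Rényi entropy of index $0<\alpha<1$ has the same limit, however far the link spectrum is from flat. Beyond the rank set by this tension, the spectrum has total weight exponentially small in the volume. For a disc in $\mathbb Z^2$ and any finite union of boundary arcs, we prove an exact Ryu–Takayanagi formula, with the same tension, for the number of eigenvalues that are not exponentially small in the volume. For the von Neumann entropy of such unions we obtain the formula only as an upper bound. The results hold at every finite bond dimension.

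## 1 Introduction

The Ryu–Takayanagi formula [RT06] expresses the entropy of a boundary region as the area of a minimal surface. Random tensor networks reproduce it when the graph is fixed and the bond dimension tends to infinity [HNQ+16]. With maximally entangled links, however, their Rényi entropies agree to leading order, whereas those of holographic states depend on the index. For example, an interval in the vacuum of a two-dimensional conformal field theory has $H_\alpha\simeq\frac12(1+\frac1\alpha)H_1$ [CC04].

Links with a nontrivial Schmidt spectrum $\lambda$ were proposed as a remedy, since a cut through such links has Rényi entropy $H_\alpha(\lambda)$ per edge. Cheng, Lancien, Penington, Walter and Witteveen [CLP+22] analysed this model on a fixed graph. They showed that a unique minimal cut passes its spectrum to the boundary. They also showed that, under regularity assumptions, two competing cuts with broad spectra produce the minimum of two independent random variables.

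A network that resolves a continuum geometry has many vertices and many competing cuts. We therefore take the opposite limit: the link is fixed and the network grows. Here the error bounds of [CLP+22], which grow exponentially with the number of vertices, give no information. Replica arguments predict that the entropy is the free energy of a domain wall [VPYL19]. McGinley, Ho and Malz [MHM24] proved an extensive lower bound in two dimensions at sufficiently large constant bond dimension. To our knowledge, neither the existence of the leading coefficient nor the leading behaviour of the spectrum has been established for these networks.

We use the ensemble of [MHM24], in which the Gaussian law of the tensors is weighted by the squared norm of the network. It describes the outcome of measuring each bulk vertex in a random basis. Our first result, stated precisely as Theorem 3.1, concerns one minimal surface.

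**Theorem (Informal).** *Fix any finite-dimensional link state on $\mathbb Z^d$, $d\ge2$, and use the Born ensemble. Let the network fill a bounded convex domain scaled by $L$. Let $A$ be the part of the boundary on one side of a flat cross-section $\Sigma$ with normal $\nu$. There is a number $\sigma(\nu)$, independent of the domain, such that for every $0<\alpha\le1$,*
$$H_\alpha(\rho_A)/L^{d-1}\longrightarrow\sigma(\nu)|\Sigma|\quad\text{in probability.}$$
*The eigenvalues beyond rank $2^{(\sigma(\nu)|\Sigma|+\varepsilon)L^{d-1}}$ have expected total weight at most $2^{-c(\varepsilon)L^d}$.*

On these lattices, therefore, no choice of link produces a leading-order dependence on $\alpha$ below $1$. The reason is the minimum law of [CLP+22], now acting on order $L$ parallel cuts: an upward fluctuation of the entanglement survives only if it occurs on all of them. The effect is one-sided. Proposition 3.3 shows that for many copies of a non-flat link, $\sigma$ is positive and the Rényi entropies of large index are strictly smaller.

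Our second result, Theorem 4.1, allows any number of macroscopically different surfaces to compete. Let $N_\delta(A)$ be the number of eigenvalues of $\rho_A$ that are at least $2^{-\delta L^2}$.

**Theorem (Informal).** *In the same ensemble, let $d=2$, let the domain be a disc, and let $A$ be a finite union of arcs. As $L\to\infty$ and then $\delta\to0$, the quantity $L^{-1}\log N_\delta(A)$ converges in probability to the least $\sigma$-length of a system of chords separating $A$ from its complement.*

This is a quantum max-flow min-cut theorem with a renormalized capacity. The exact rank, studied in [CFS+16, Has17], depends on the links only through their dimension. The effective rank $N_\delta$ is instead governed by the von Neumann entropy density of a single interval, including at transitions between minimal surfaces.

We do not prove the corresponding lower bound for the von Neumann entropy of several arcs. We also do not treat unweighted Gaussian tensors, whose law differs from the Born law in large networks.

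Section 2 defines the model. Section 3 treats one minimal surface by adapting the subadditivity and parallel-path arguments of first-passage percolation [HW65, Kes86]. Section 4 treats competing surfaces by constructing a flow, in the spirit of bit threads [FH17]. Appendix A bounds the tension.

### 1.1 Notation and conventions

Logarithms are to base $2$. We write $H_\alpha$ for the Rényi entropy, $H=H_1$, and $\|\cdot\|_p$ for Schatten norms. A bipartite vector is identified with its matrix of coefficients. The reduced state of a vector $\xi$ on $\Gamma$ is $\xi_\Gamma$.

Let a random state $\rho_A$ have eigenvalues $p_1\ge p_2\ge\cdots$. Its tail weight is $\tau_A(r)=\sum_{j>r}p_j$. The random variable $K_A$ is obtained by sampling the state, choosing $j$ with probability $p_j$, and setting $K_A=-\log p_j$. Thus $\mathbb EK_A=\mathbb EH(\rho_A)$. Counting eigenvalues gives
$$\Pr(K_A\le u)\le1-\mathbb E\tau_A(2^u)\le\Pr(K_A\le u+t)+2^{-t}.\tag{1.1}$$
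"With high probability" means with probability tending to $1$ as $L\to\infty$.

## 2 Random tensor network states

Fix $d\ge2$ and a link state $\sum_{i=1}^D\sqrt{\lambda_i}\,|ii\rangle$ with $\lambda_1\ge\dots\ge\lambda_D>0$. For a finite set $\Lambda\subset\mathbb Z^d$, place a link on every edge touching $\Lambda$, and let $\phi$ be their tensor product. The half-edges at vertices outside $\Lambda$ are the *legs*.

At each $x\in\Lambda$ take an independent standard complex Gaussian vector $\psi_x$, and write $\mathbb E_G$ for the Gaussian expectation. Put
$$X=\langle\psi_\Lambda|\phi\rangle,\qquad Z=\|X\|^2,\qquad\psi_\Lambda=\bigotimes_{x\in\Lambda}\psi_x .$$
The network state is $\rho=|X\rangle\langle X|/Z$. The *Born ensemble* is defined by $\mathbb E[F]=\mathbb E_G[ZF]$. Unmarked expectations and probabilities refer to it.

For every vector $v$ and vertex set $U$,
$$\mathbb E_G\|\langle\psi_U|v\rangle\|^2=\|v\|^2.\tag{2.1}$$
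Hence the Born ensemble is the outcome law of a product measurement, which can be performed in stages. Call subsets $\Lambda_1,\dots,\Lambda_n\subset\Lambda$ *separated* if they are disjoint and no edge joins two of them. Measuring them first leaves a tensor product of independent Born-distributed network states and untouched links.

Suppose that $\xi$ is the normalized state at some stage and that the vertices in $U$ remain to be measured. A *cut* for a set of legs $A$ consists of $A$ together with a subset of $U$.

**Lemma 2.1.** *Conditionally on $\xi$, the following hold.*

1. *For every cut $\Gamma$, $\ \mathbb EH(\rho_A)\le H(\xi_\Gamma)$.*
2. *If $v=\sum_jv_j$, where $v_j$ has Schmidt rank at most $r_j$ across some cut $\Gamma_j$, then $\mathbb E\tau_A(\sum_jr_j)\le\|\xi-v\|^2$.*

*Proof.* Measuring one side of a cut decomposes the reduced state of the other side into a mixture. Applying concavity of entropy to each side in turn proves the first claim.

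Projection onto product vectors does not increase Schmidt rank, so $\langle\psi_U|v\rangle$ has rank at most $r=\sum_jr_j$. By the Eckart–Young theorem,
$$\|\langle\psi_U|\xi\rangle\|^2\,\tau_A(r)\le\|\langle\psi_U|\xi-v\rangle\|^2.$$
Now apply (2.1). ∎

We also use that moving $b$ legs across a bipartition changes the entropy by at most $b\log D$, and changes any Schmidt rank by a factor of at most $D^b$.

## 3 One minimal surface

For an oriented hyperplane $\Pi$, let $S(\Lambda,\Pi)=\mathbb EH(\rho_A)$, where $A$ consists of the legs whose vertices lie strictly below $\Pi$. An edge *crosses* $\Pi$ if exactly one of its endpoints lies strictly below it.

**Theorem 3.1.** *There is a function $\sigma\ge0$ on the unit sphere, depending only on $d$ and $\lambda$, with the following property. Let $\Omega\subset\mathbb R^d$ be bounded, open and convex. Let $\Pi$ be a hyperplane with normal $\nu$ that meets $\Omega$, and put $\Sigma=\Omega\cap\Pi$ and $a=\sigma(\nu)|\Sigma|$. In the Born ensemble on $\Lambda_L=L\Omega\cap\mathbb Z^d$, let $A$ be the legs below $L\Pi$.*

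1. *$\mathbb E\,|K_A/L^{d-1}-a|\to0$.*
2. *For every $\varepsilon>0$ there is $c>0$ such that, for large $L$,*
$$\mathbb E\,\tau_A\big(2^{(a+\varepsilon)L^{d-1}}\big)\le2^{-cL^d}.\tag{3.1}$$
3. *$H_\alpha(\rho_A)/L^{d-1}\to a$ in probability for every $\alpha\in(0,1]$. The same holds for $\alpha=\alpha_L\le1$ if $L\alpha_L\to\infty$.*

We use convexity through the fact that $\partial\Omega$ crosses $\Pi$ transversally. For $t$ between $1$ and a small multiple of $L$, the part of $\partial(L\Omega)$ within distance $t$ of $L\Pi$ lies within $O(t)$ of the relative boundary of $L\Sigma$. It carries $O(tL^{d-2})$ legs.

### 3.1 The surface tension

Fix $\nu$. Let $\Pi_0$ be the hyperplane through the origin with this normal. Let $Q$ be an open unit cube centred at the origin with a face parallel to $\Pi_0$. Set $B_w=wQ\cap\mathbb Z^d$ and define
$$\sigma=\sigma(\nu)=\liminf_{w\to\infty}\frac{S(B_w,\Pi_0)}{w^{d-1}}.$$

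**Proposition 3.2.** *In the setting of Theorem 3.1, $S(\Lambda_L,L\Pi)/L^{d-1}\to a$.*

*Proof.* For separated subsets $\Lambda_j\subset\Lambda$ and any hyperplane $\Pi'$, Lemma 2.1 gives
$$S(\Lambda,\Pi')\le\sum_jS(\Lambda_j,\Pi')+b\log D.\tag{3.2}$$
Here $b$ counts the edges that cross $\Pi'$ and touch $\Lambda$ but touch no $\Lambda_j$.

*Paving a hyperplane.* Let $\Pi'$ have normal $\nu$. Divide it into cubical cells aligned with $Q$, of side $w'=w+4\sqrt d$. For each cell, place a block $B_w+z$, where $z$ is a lattice point nearest its centre. These blocks are separated.

Define the *cost* of a cell to be $S(B_w+z,\Pi')$, plus $\log D$ for each edge that crosses the cell and touches no block. There are $O(w^{d-2})$ such edges. Moreover, $\Pi'$ and $\Pi_0+z$ assign the same side to all but $O(w^{d-2})$ legs of the block. Given $\varepsilon>0$, we may therefore fix $w$ so that every cell costs at most $\sigma+\varepsilon$ per unit area, for every such $\Pi'$.

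*Upper bound.* Pave $L\Pi$ and keep the blocks contained in $\Lambda_L$. By transversality, only $O_w(L^{d-2})$ crossing edges remain unaccounted for. Thus (3.2) gives
$$S(\Lambda_L,L\Pi)\le(\sigma+\varepsilon)|\Sigma|L^{d-1}+O_w(L^{d-2}).$$

*Lower bound.* Fix $R>2\operatorname{diam}\Omega+2$ and a large $L$. Divide $\Pi_0$ into coarse cells of side $RL$. Near the centre of each, place a lattice translate of $\Lambda_L$ whose cross-section lies within $O(1)$ of $\Pi_0$. Each translate has entropy at most $S(\Lambda_L,L\Pi)+O(L^{d-2})$ across $\Pi_0$.

Now pave $\Pi_0$, keeping the blocks that are separated from all these translates. In a coarse cell, the retained small cells cover the complement of the cross-section, up to area $O_w(L^{d-2})$. Apply (3.2) to $B_n$ and to the translates and blocks it contains, and let $n\to\infty$. By the definition of $\sigma$,
$$\sigma(RL)^{d-1}\le S(\Lambda_L,L\Pi)+(\sigma+\varepsilon)(R^{d-1}-|\Sigma|)L^{d-1}+O_w(L^{d-2}).$$
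Hence $\liminf_LS(\Lambda_L,L\Pi)/L^{d-1}\ge a-\varepsilon R^{d-1}$. Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

### 3.2 The entanglement spectrum

*Proof of Theorem 3.1.* We first prove (3.1), and then combine it with Proposition 3.2.

Fix a small $\varepsilon>0$ and take $w$ as above. Let $\Pi_j$ be the translate of $L\Pi$ by $jw'\nu$, for $1\le j\le n=\lfloor\varepsilon L/w'\rfloor$. Pave each $\Pi_j$ and keep the blocks contained in $\Lambda_L$. Call these blocks *layer $j$*. All the blocks are separated. For $i\ne j$, layer $i$ and its legs lie on one side of $\Pi_j$.

Measure the blocks first. The resulting state is
$$\xi=\Xi_1\otimes\dots\otimes\Xi_n\otimes\phi',$$
where the layer states $\Xi_j$ are independent and $\phi'$ consists of untouched links.

Let $K_j$ be the variable $K$ of $\Xi_j$ across $\Pi_j$. It is a sum of $O(L^{d-1})$ independent block variables. Each is nonnegative and satisfies $\mathbb E2^{K/2}=\mathbb E\sum_i\sqrt{p_i}\le C_w$. Bernstein's inequality gives $c_0>0$ such that
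$$\Pr\big(K_j>\mathbb EK_j+\varepsilon L^{d-1}\big)\le2^{-c_0L^{d-1}}.$$
Write $\Xi_j=g_j+b_j$, where $g_j$ retains the Schmidt terms with $-\log p\le\mathbb EK_j+\varepsilon L^{d-1}$. Then $\mathbb E\|b_j\|^2\le2^{-c_0L^{d-1}}$. Telescoping gives
$$\xi=\sum_{j=1}^n b_1\otimes\dots\otimes b_{j-1}\otimes g_j\otimes\Xi_{j+1}\otimes\dots\otimes\Xi_n\otimes\phi'\;+\;b_1\otimes\dots\otimes b_n\otimes\phi'.$$

In the $j$th summand, only $g_j$ and the untouched crossing links are entangled across $\Pi_j$. The section $L\Omega\cap\Pi_j$ has area $(|\Sigma|+O(\varepsilon))L^{d-1}$. The bound on the cost of a paving therefore shows that this summand has rank at most $2^{(a+O(\varepsilon))L^{d-1}}$ across $\Pi_j$. Moving the $O(\varepsilon L^{d-1})$ legs between $L\Pi$ and $\Pi_j$ turns this bipartition into a cut for $A$, with a bound of the same form.

By independence, the last term has expected squared norm at most $2^{-c_0nL^{d-1}}$. Since $n$ is proportional to $L$, Lemma 2.1 proves (3.1) after rescaling $\varepsilon$.

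By (1.1), $\Pr(K_A>(a+\varepsilon)L^{d-1})\to0$ for every $\varepsilon>0$. Let $N=2^{O(L^{d-1})}$ be the dimension of $A$. Since $\Pr(K_A>\log N+t)\le2^{-t}$, the positive part of $K_A/L^{d-1}-a$ tends to zero in mean. By Proposition 3.2, so does the negative part. This proves claim 1. Conditioning on the tensors gives claim 3 for $\alpha=1$.

For $\alpha<1$, concavity gives, for every $r\ge1$,
$$\operatorname{tr}\rho_A^\alpha\le r^{1-\alpha}+N^{1-\alpha}\tau_A(r)^\alpha.\tag{3.3}$$
Take $r=2^{(a+\varepsilon)L^{d-1}}$. With high probability $\tau_A(r)\le2^{-cL^d/2}$, and then the last term is at most $1$ once $L\alpha$ is large enough. For such $\alpha\le\frac12$ we obtain $H_\alpha\le\log r+2$. Monotonicity in $\alpha$ supplies the remaining upper bounds and the lower bound $H_\alpha\ge H$. ∎

The proof uses the distribution of the tensors only through independence, translation invariance and (2.1). It therefore also applies to random stabilizer measurements. For Gaussian tensors, Appendix A proves the following estimates.

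**Proposition 3.3.** *The tension satisfies*
$$\big(H_2(\lambda)-8(d-1)\big)\|\nu\|_1\le\sigma(\nu)\le H(\lambda)\|\nu\|_1.$$
*There is also an absolute constant $C$ such that, in the setting of Theorem 3.1, with high probability*
$$H_\infty(\rho_A)\le(H_\infty(\lambda)+C)\,\|\nu\|_1|\Sigma|L^{d-1}.$$

Suppose the link consists of sufficiently many copies of a state with non-flat spectrum, so that $H_2(\lambda)-H_\infty(\lambda)>C+8(d-1)$. Then $\sigma>0$. Since $H_\alpha\le\frac{\alpha}{\alpha-1}H_\infty$ for $\alpha>1$, the Rényi entropy density is constant on $(0,1]$ and strictly smaller for large $\alpha$. It is therefore not an analytic function of $\alpha\in(0,\infty)$.

## 4 Competing minimal surfaces

From now on $d=2$. Define $|z|_\sigma=|z|\,\sigma(z^\perp/|z|)$ and $|0|_\sigma=0$. This function is even because complementary regions have the same entropy. It satisfies the triangle inequality, by Theorem 3.1 and subadditivity of entropy for two adjacent arcs of a circle. It is also invariant under rotation by $\pi/2$. Hence it is either a norm or identically zero.

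For a network on $LT\cap\mathbb Z^2$, with $T$ bounded, open and convex, locate each leg at the point where its edge leaves $LT$. A subset of $\partial T$ then specifies a set of legs. For an arc cut off by a chord through $T$, this differs from the convention of Section 3 by $O(1)$ legs. All arcs are oriented counterclockwise.

Let $\Omega$ be the unit disc. Let $A$ be a union of disjoint closed arcs with distinct initial points $x_i$ and final points $y_i$, $1\le i\le m$. Define
$$\ell(A)=\min_{\pi\in S_m}\sum_i|y_{\pi(i)}-x_i|_\sigma .$$
Uncrossing two chords does not increase their $\sigma$-length and strictly decreases their Euclidean length. The minimum is therefore attained by disjoint chords. These bound a region that meets the circle exactly in $A$.

**Theorem 4.1.** *Fix any link state and consider the Born ensemble on $L\Omega\cap\mathbb Z^2$, with $\Omega$ and $A$ as above. The tail bound (3.1) holds with $a=\ell(A)$. Moreover, for every $\varepsilon>0$ there are $\delta_0,t_0>0$ such that, for each fixed $0<\delta\le\delta_0$ and $t\ge t_0$, with high probability*
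$$\Big|\frac{\log N_\delta(A)}L-\ell(A)\Big|\le\varepsilon,\qquad\Big|\frac{H_{t/L}(\rho_A)}L-\ell(A)\Big|\le\varepsilon .$$

In particular, $H_\alpha(\rho_A)\le(\ell(A)+\varepsilon)L$ with high probability for every fixed $\alpha>0$.

The main task is the lower bound. We show that a convex piece of the network can carry any uniform flow allowed by $\sigma$. We join such pieces using specially chosen tensors in thin corridors, and then replace those tensors by random ones.

### 4.1 Uniform flows

For a sequence of random pure states, write $K_\Gamma\gtrsim a$ if $\Pr(K_\Gamma<(a-\varepsilon)L)\to0$ for all $\varepsilon>0$. Define $K_\Gamma\lesssim a$ analogously. By (1.1), $K_\Gamma\gtrsim a$ means that the largest $2^{(a-\varepsilon)L}$ eigenvalues have vanishing expected weight for every $\varepsilon>0$. Consequently, moving $\beta L$ legs changes either bound by at most $\beta\log D$.

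We need a one-shot form of strong subadditivity. Its key inequality is a form of the operator weak monotonicity of Lin, Kim and Hsieh [LKH23].

**Lemma 4.2.** *Let $\Gamma\subset C$, and let $B$ be disjoint from $C$. If $K_\Gamma\gtrsim a$, $K_{CB}\gtrsim b$ and $K_C\lesssim c$, then $K_{\Gamma B}\gtrsim a+b-c$.*

*Proof.* Let $\xi$ be the state and $R$ the complement of $CB$. Take projectors $P$ on $\Gamma B$ and $P'$ on $BR$. In a basis of $B$, their blocks $P_{ij}$ and $P'_{jk}$ act on different systems and commute. For any vectors $v,w$, Cauchy–Schwarz gives
$$|\langle v|PP'|w\rangle|^2=\Big|\sum_{ijk}\langle (P'_{jk})^\dagger v_i\,|\,P_{ij}w_k\rangle\Big|^2\le\langle v|\operatorname{tr}_BP'|v\rangle\,\langle w|\operatorname{tr}_BP|w\rangle.\tag{4.1}$$

Let $P$ and $P'$ project onto the leading $2^{(a+b-c-4\varepsilon)L}$ and $2^{(c+\varepsilon)L}$ eigenvectors of $\xi_{\Gamma B}$ and $\xi_{BR}$, respectively. Obtain $v$ from $\xi$ by removing the eigenvalues of $\xi_R$ above $2^{-(b-\varepsilon)L}$. Obtain $w$ by removing those of $\xi_\Gamma$ above $2^{-(a-\varepsilon)L}$. The right side of (4.1) is then at most $2^{-\varepsilon L}$.

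By the hypotheses and purity, $\|v-\xi\|$, $\|w-\xi\|$ and $\|P'\xi-\xi\|$ tend to zero in mean. Hence $\mathbb E\langle\xi|P|\xi\rangle\to0$. ∎

For a function $f$ and a finite union of arcs $\Gamma$, let $f[\Gamma]$ be the sum over its arcs of $f(\text{final point})-f(\text{initial point})$. For linear $f$, this is the flux through $\Gamma$ of a constant vector field.

**Lemma 4.3.** *Let $T$ be bounded, open and convex, and let $f$ be linear with $|f(z)|\le|z|_\sigma$ for all $z$. For the network on $LT\cap\mathbb Z^2$ and every finite union of arcs $\Gamma\subset\partial T$, we have $K_\Gamma\gtrsim f[\Gamma]$.*

*Proof.* Consider the vectors $z\ne0$ at which $|\cdot|_\sigma$ is differentiable and which are not parallel to a segment in $\partial T$. They are dense, so $|\cdot|_\sigma$ is the supremum of its derivatives at these points. By separation, $f$ lies in the closed convex hull of those derivatives. Since $f[\Gamma]$ is linear in $f$, we may assume that $f$ is the derivative at one such $z$.

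Sweep $T$ by chords parallel to $z$. For each chord, take the arc it cuts off whose final point minus initial point is a positive multiple of $z$. These arcs increase from a point to all of $\partial T$. Begin when the arc has length $\varepsilon$, and stop when its complement has length $\varepsilon$.

Discretize the sweep in steps of size $\eta$, moving one endpoint at a time. This gives arcs $C_0\subset\dots\subset C_n$ with $n=O_\varepsilon(1/\eta)$. The chord vector of $C_j$ is $z_j=t_jz+O_\varepsilon(\eta)$, with $t_j$ bounded away from zero and infinity. Theorem 3.1 and differentiability give, in probability,
$$K_{C_j}/L\to|z_j|_\sigma=f[C_j]+o(\eta),$$
where the error is uniform in $j$.

Let $\Gamma'$ be the union of those increments $C_j\setminus C_{j-1}$ that lie in $\Gamma$. Add them in order, applying Lemma 4.2 with $C=C_{j-1}$ at each step. This is the greedy bound for submodular functions [Edm70]. It yields
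$$K_{\Gamma'}\gtrsim\sum_{j:\ C_j\setminus C_{j-1}\subset\Gamma}\big(|z_j|_\sigma-|z_{j-1}|_\sigma\big)=f[\Gamma']+o(1)\qquad(\eta\to0).$$
The set $\Gamma\setminus\Gamma'$ has length at most $2\varepsilon+O_\varepsilon(\eta)$. Move its legs, and let first $\eta$ and then $\varepsilon$ tend to zero. ∎

### 4.2 Joining networks

Brandão, Harrow and Horodecki [BHH16] proved the following. For even $s$, parallel nearest-neighbour random circuits on a line of $s$ qudits form an $\eta$-approximate unitary $2$-design in diamond norm at depth $O_D(s+\log\frac1\eta)$.

Put $n=D^s$ and $\eta=n^{-10}$, and precede the circuit by independent one-qudit Haar unitaries. The resulting unitary $U$ has depth $O(s)$. Its moments of bidegree $(1,1)$ equal the Haar moments, and those of bidegree $(2,2)$ differ from them by at most $n^{-10}$.

Let $\xi$ be a state on $\Delta BR$, where $B=B'B''$ consists of two registers of dimension $n$. Write $X_{ij}$ for its components in the basis of $B$, viewed as matrices from $R$ to $\Delta$. Set
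$$X(U)=\sqrt n\sum_{ij}U_{ij}X_{ij}.$$
This contraction satisfies the analogue of (2.1). Weighting $U$ by $\|X(U)\|_2^2$ therefore defines a measurement, which we call *joining* the two registers.

The next lemma is a version of the min-cut rule for entanglement of assistance [HOW07, CW23].

**Lemma 4.4.** *If $K_\Delta\gtrsim a$ and $K_{\Delta B}\gtrsim a$ before joining, then $K_\Delta\gtrsim a$ afterwards.*

*Proof.* Put $q=2^{-(a-\varepsilon)L}$. Obtain $\xi'$ by applying to $\xi$ the spectral projectors of $\xi_\Delta$ and $\xi_R$ onto $[0,q]$. Then $\mathbb E\|\xi-\xi'\|^2\to0$, and both $\xi'_\Delta$ and $\xi'_R$ have operator norm at most $q$. Let $X'(U)$ be the contraction of $\xi'$.

For Haar-distributed $U$, the expectation of $\|X'(U)\|_4^4$ equals
$$\frac{n^2}{n^2-1}\big(\|\xi'_\Delta\|_2^2+\|\xi'_R\|_2^2\big)-\frac n{n^2-1}\big(\|\xi'_{\Delta B'}\|_2^2+\|\xi'_{\Delta B''}\|_2^2\big)\le\frac83q.$$
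The expansion of $\|X'(U)\|_4^4$ has $n^8$ terms, each with coefficient at most $n^2\max_{ij}\|X'_{ij}\|_4^4\le n^2q$ in absolute value. For our circuit the unweighted expectation is therefore at most $4q$.

Let $F$ be any $U$-dependent projector on $\Delta$ of rank at most $r=2^{(a-2\varepsilon)L}$. Since $\|FX'\|_2^2\le\sqrt r\,\|X'\|_4^2$, the unweighted average of $\|FX(U)\|_2^2$ is at most
$$2\|\xi-\xi'\|^2+4\sqrt{rq}.$$
This tends to zero in mean. Taking $F$ to project onto the leading eigenvectors proves the claim. ∎

We also need the effect of measuring $b$ qudits outside $\Delta$ in the standard basis. The unnormalized outcome states on $\Delta$ sum to $\xi_\Delta$. Their leading $r$-dimensional eigenspaces together span at most $D^br$ dimensions. So if $b\le\beta L$, a bound $K_\Delta\gtrsim a$ becomes
$$K_\Delta\gtrsim a-\beta\log D\tag{4.2}$$
after the measurement.

### 4.3 From special tensors to random tensors

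Let $\xi$ be a unit vector on a set of legs and on the vertices of a set $Y$. Let $X(t)$ be its contraction with linear functionals $t=(t_x)_{x\in Y}$, viewed as a matrix between $A$ and the other legs. Write $s_1\ge s_2\ge\cdots$ for its singular values.

**Lemma 4.5.** *Suppose some $t^*$ satisfies $\|t^*_x\|\le M$ for all $x\in Y$ and $s_{2r}(X(t^*))\ge\theta>0$. After the Gaussian measurement of $Y$, the $r$th eigenvalue of $\rho_A$ satisfies*
$$\mathbb E\,p_r^{-1/8}\le(18M)^{|Y|/2}\,\theta^{-1/2}.$$

*Proof.* Let $P$ be a homogeneous holomorphic polynomial of degree $k$, with $P(v)\ne0$. Choose orthonormal coordinates with $e_1=v/\|v\|$. Then $P(g)=P(e_1)\prod_{j=1}^k(g_1-z_j)$, where the roots depend only on the other coordinates of $g$.

A standard complex Gaussian has density at most $1/\pi$, so $\mathbb E_G|g_1-z|^{-1}\le3$ for every $z$. Hölder's inequality gives
$$\mathbb E_G|P(g)|^{-1/k}\le3\|v\|\,|P(v)|^{-1/k}.\tag{4.3}$$

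Let $f(t)$ be the determinant of the compression of $X(t)$ to the leading $2r$ left and right singular vectors of $X(t^*)$. It is homogeneous of degree $2r$ in each $t_x$. Applying (4.3) one vertex at a time gives
$$\mathbb E_G|f|^{-1/(2r)}\le(3M)^{|Y|}/\theta.$$

Put $Z=\|X(t)\|_2^2$. Then $|f|^{1/(2r)}\le(s_1s_r)^{1/2}\le Z^{1/2}p_r^{1/4}$. Wick's formula expresses $\mathbb E_GZ^3$ as $6^{|Y|}$ terms of modulus at most $1$. Therefore
$$\mathbb E\,p_r^{-1/8}\le\mathbb E_G\big[Z^{5/4}|f|^{-1/(4r)}\big]\le\big(\mathbb E_GZ^{5/2}\big)^{1/2}\big(\mathbb E_G|f|^{-1/(2r)}\big)^{1/2}\le(18M)^{|Y|/2}\theta^{-1/2}.\qquad∎$$

### 4.4 The minimal surface formula

*Proof of Theorem 4.1.* For the upper bounds, choose disjoint chords attaining $\ell(A)$. Sufficiently thin strips around them are disjoint inside the disc. Repeat the proof of (3.1), taking layer $j$ to be the union of the $j$th parallel layers of all the chords. This gives (3.1) with $a=\ell(A)$.

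If $N_\delta(A)>r$, then $\tau_A(r)\ge2^{-\delta L^2}$. Markov's inequality thus gives the upper bound on $N_\delta$ for $\delta<c$. The upper bound on $H_{t/L}$ for large $t$ follows from (3.3).

It remains to prove that for all $\delta,\varepsilon>0$, with high probability,
$$N_\delta(A)\ge2^{(\ell(A)-4\varepsilon)L}.\tag{4.4}$$
Indeed, $H_{t/L}\ge\log\operatorname{tr}\rho_A^{t/L}\ge\log N_\delta-\delta tL$, so taking $\delta=\varepsilon/t$ also gives the Rényi lower bound. Since $p_1\ge2^{-O(L)}$, we may assume $\ell(A)>4\varepsilon$. In particular, $|\cdot|_\sigma$ is a norm. We proceed in four steps.

**Step 1: a piecewise uniform flow.** Kantorovich–Rubinstein duality provides a function $u$ on $\mathbb R^2$ that is $1$-Lipschitz for $|\cdot|_\sigma$ and satisfies $u[A]=\ell(A)$. Mollify it and multiply it by a number slightly below $1$. Then interpolate it linearly on a fine triangular grid of horizontal, vertical and antidiagonal lines, in general position with respect to the circle and the endpoints of $A$.

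The gradients of the interpolants converge uniformly near the disc as the mesh shrinks. We thus obtain a continuous function, still called $u$, with
$$u[A]\ge\ell(A)-\varepsilon.$$
On every triangle meeting the disc it is affine, with linear part bounded by $|\cdot|_\sigma$. The grid is now fixed, and implicit constants may depend on it.

**Step 2: corridors and circuits.** For small $\beta>0$, remove the closed $\beta$-neighbourhood of the grid lines from the disc. The remaining components are convex *cells* $T$. Let $f_T$ be the linear part of $u$ on $T$. Let $Y$ be the set of network vertices outside the scaled cells, so that $|Y|=O(\beta)L^2$. For large $L$ the cells are separated. Measuring them first produces independent states $\xi^T$.

At every lattice vertex, pair the west edge with the north edge and the south edge with the east edge. This divides the edges into staircase *wires* running in direction $(1,1)$, transversally to all the grid lines. A vertex $(x,y)$ can be viewed as a gate from its west and south edges to its north and east edges. It acts at time $x+y$ on the adjacent wires indexed by $x-y\pm\frac12$. The lattice thus has the layout of a brickwork circuit.

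Consider two cells facing each other across a corridor. Except within distance $O(\beta L)$ of the ends of their common side, each wire leaving one cell passes through $Y$ and enters the other. Group these wire segments into *bundles*, each consisting of an even number of consecutive wires, approximately $c_1\beta L$. Choose the constant $c_1$ small enough that the circuit of Section 4.2 fits inside each bundle.

The number of bundles is independent of $L$. Up to $O(1)$ legs, the two ends of a bundle occupy fixed segments of the two cell boundaries, and these segments are translates of each other. Call a cell leg *spare* if it ends in $Y$ and belongs to no bundle. There are $O(\beta L)$ spare legs.

Tensors on $Y$ can realize any choice of these circuits, together with any standard-basis projection of the spare legs. Use the circuit gates inside each bundle. At all other vertices, use the identity on a wire segment belonging to a bundle, and a suitable matrix unit on any other wire segment. Absorb $\operatorname{diag}(\lambda)^{-1/2}$ at one end of each edge within $Y$, to cancel its link weights.

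These tensors have norm at most a constant $M$ depending only on $\lambda$. The $O(L)$ network legs attached directly to $Y$ are left in basis states, and each contributes a scalar of at least $\sqrt{\lambda_D}$.

**Step 3: every cut carries the flow.** For a set of bundles $\Gamma$, let $\Delta$ consist of both ends of each bundle in $\Gamma$, together with the cell legs lying in $A$. In the product state $\bigotimes_T\xi^T$, the variable $K_\Delta$ is a sum over cells. Lemma 4.3 gives
$$K_\Delta\gtrsim\sum_Tf_T[\Delta\cap\partial T].$$

The two ends of a bundle between $T$ and $T'$ are parallel to their common side, have equal length, and are oppositely oriented. By continuity of $u$, the maps $f_T$ and $f_{T'}$ agree in that direction. The two contributions therefore cancel. What remains is $u[A]$, up to $O(\beta)$ from the parts of $A$ in the corridors. Thus, for every $\Gamma$,
$$K_\Delta\gtrsim\ell(A)-\varepsilon-O(\beta).$$

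Measure the spare legs in the standard basis. By (4.2), all these bounds persist with a larger $O(\beta)$ term. Next join the bundles one at a time. After each joining, Lemma 4.4 gives the same bound for every subset of the remaining bundles. For sufficiently small $\beta$, the final state therefore satisfies
$$K_A\gtrsim\ell(A)-2\varepsilon.\tag{4.5}$$

**Step 4: restoring the random tensors.** Put $r=\lceil2^{(\ell(A)-4\varepsilon)L}\rceil$. By (4.5), with high probability over the cell states, the procedure in Step 3 gives $\tau_A(2r)\ge\frac12$ with conditional probability at least $\frac12$.

If there are $b$ spare legs, the conditional probability that the unnormalized outcome has squared norm below $D^{-b}/10$ is at most $1/10$. Hence some choice of circuits and basis outcomes has both $\tau_A(2r)\ge\frac12$ and squared norm at least $2^{-O(L)}$.

Let $t^*$ be the tensors realizing this choice in Step 2. Removing the factors $\sqrt n$ from the joinings, and including the scalars from the boundary links, changes the norm by at most $2^{O(L)}$. The dimension of $A$ is also $2^{O(L)}$. Consequently
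$$s_{2r}(X(t^*))\ge2^{-O(L)}.$$

Apply Lemma 4.5 conditionally on the cell states. Markov's inequality shows that in the original Born ensemble, with high probability,
$$p_r\ge2^{-O(|Y|)-O(L)}\ge2^{-C\beta L^2},$$
where $C$ is independent of $\beta$. Choosing $\beta<\delta/C$ proves (4.4). ∎

## A Bounds on the surface tension

*Proof of Proposition 3.3.* A hyperplane with normal $\nu$ is crossed by $\|\nu\|_1$ edges per unit area. The upper bound on $\sigma$ is Lemma 2.1 applied to this cut.

*Lower bound on $\sigma$.* We use an expansion in domain walls that leaves the rest of the network unexpanded, following the idea of [MHM24].

Take $\Lambda=\{-L,\dots,L\}^d$ inside the box $\{-L-1,\dots,L+1\}^d$. Colour the surrounding shell according to the two sides of $\Pi_0$. Put links on the shell edges as well, which changes the entropy by $O(L^{d-2})$.

Suppose a set $U\subset\Lambda$ has also been coloured, and let $\Delta$ be the set of all vertices of the first colour. Define
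$$F(U,\Delta)=\mathbb E_G\big\|\big(\langle\psi_{\Lambda\setminus U}|\phi\rangle\big)_\Delta\big\|_2 .$$
In particular, $F(\varnothing,A)=\mathbb E\,2^{-H_2(\rho_A)/2}$. For an uncoloured vertex $x$, Wick's formula expresses the average over $\psi_x$ of the squared norm as the sum of the two squared norms obtained by colouring $x$. Jensen's inequality therefore gives
$$F(U,\Delta)\le F(U\cup\{x\},\Delta)+F(U\cup\{x\},\Delta\cup\{x\}).\tag{A.1}$$

Apply (A.1) adaptively. Begin with the set $W$ of shell edges whose endpoints have different colours. Whenever a unit square contains an edge of $W$, branch on the colours of its uncoloured vertices, and add all its two-coloured edges to $W$. Continue until no such square remains unprocessed. This produces a binary tree in which a leaf has depth at most $4(d-1)|W|$.

At a leaf, the links in $W$ are untouched tensor factors crossing the bipartition. Thus $F\le2^{-H_2(\lambda)|W|/2}$ there.

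Also, $W$ meets every unit square in an even number of edges, and hence meets every cycle evenly. Consider an axis-parallel line through $\Lambda$ whose ends in the shell have different colours. Closing it by a path in the shell shows that the line contains an edge of $W$. These lines are edge-disjoint. Their number $m$ is asymptotic to $\|\nu\|_1$ times the area of the cross-section, and $|W|\ge m$.

We may assume $H_2(\lambda)>8(d-1)$. Since $\sum_{\text{leaves}}2^{-\text{depth}}=1$,
$$\mathbb E\,2^{-H_2(\rho_A)/2}\le2^{-(H_2(\lambda)/2-4(d-1))m}.$$
Jensen's inequality, $H\ge H_2$ and Proposition 3.2 give the claimed bound.

*Upper bound on $H_\infty$.* Return to the setting of Theorem 3.1. Let $m$ now count the edges that touch $\Lambda_L$ and cross $L\Pi$. Let $U$ be the set of their endpoints in $\Lambda_L$, so that $|U|\le2m$. Condition on the measurement of all other vertices, and let $X$ be the contraction of the normalized conditional state with $\psi_U$.

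The conditional state has largest Schmidt weight $\lambda_1^m$ across the hyperplane. Lemma 2.1 with rank one gives
$$\mathbb E_G\|X\|_\infty^2=\mathbb Ep_1\ge\lambda_1^m.$$

The negative-moment Kahane–Khinchine inequality [Gué99] implies that every nonzero seminorm $f$ of a Gaussian vector satisfies $\mathbb E_Gf^{-1/2}\le C_0(\mathbb E_Gf^2)^{-1/4}$, with $C_0\ge1$ absolute. The root mean square of $\|X\|_\infty$ over some of the tensors is a seminorm in each remaining tensor. Iterating therefore gives
$$\mathbb E_G\|X\|_\infty^{-1/2}\le C_0^{2m}\lambda_1^{-m/4}.$$

With $Z=\|X\|_2^2$ we have $\mathbb E_GZ^3\le6^{2m}$, so Cauchy–Schwarz yields
$$\mathbb E\,p_1^{-1/8}=\mathbb E_G\big[Z^{9/8}\|X\|_\infty^{-1/4}\big]\le(6C_0)^m\lambda_1^{-m/8}.$$
Since $m\sim\|\nu\|_1|\Sigma|L^{d-1}$, Markov's inequality completes the proof. ∎

## References

[BHH16] F. G. S. L. Brandão, A. W. Harrow and M. Horodecki. Local random quantum circuits are approximate polynomial-designs. *Commun. Math. Phys.* 346, 2016.

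[CC04] P. Calabrese and J. Cardy. Entanglement entropy and quantum field theory. *J. Stat. Mech.* P06002, 2004.

[CFS+16] S. X. Cui, M. H. Freedman, O. Sattath, R. Stong and G. Minton. Quantum max-flow/min-cut. *J. Math. Phys.* 57, 2016.

[CLP+22] N. Cheng, C. Lancien, G. Penington, M. Walter and F. Witteveen. Random tensor networks with nontrivial links. arXiv:2206.10482.

[CW23] P. Colomer and A. Winter. Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks. arXiv:2304.12114.

[Edm70] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[FH17] M. Freedman and M. Headrick. Bit threads and holographic entanglement. *Commun. Math. Phys.* 352, 2017.

[Gué99] O. Guédon. Kahane–Khinchine type inequalities for negative exponent. *Mathematika* 46, 1999.

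[Has17] M. B. Hastings. The asymptotics of quantum max-flow min-cut. *Commun. Math. Phys.* 351, 2017.

[HNQ+16] P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang. Holographic duality from random tensor networks. *JHEP* 11, 2016.

[HOW07] M. Horodecki, J. Oppenheim and A. Winter. Quantum state merging and negative information. *Commun. Math. Phys.* 269, 2007.

[HW65] J. M. Hammersley and D. J. A. Welsh. First-passage percolation, subadditive processes, stochastic networks, and generalized renewal theory. In *Bernoulli, Bayes, Laplace Anniversary Volume*, Springer, 1965.

[Kes86] H. Kesten. Aspects of first passage percolation. *Lecture Notes in Mathematics* 1180, Springer, 1986.

[LKH23] T.-C. Lin, I. H. Kim and M.-H. Hsieh. A new operator extension of strong subadditivity of quantum entropy. *Lett. Math. Phys.* 113, 2023.

[MHM24] M. McGinley, W. W. Ho and D. Malz. Measurement-induced entanglement and complexity in random constant-depth 2D quantum circuits. arXiv:2410.23248.

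[RT06] S. Ryu and T. Takayanagi. Holographic derivation of entanglement entropy from the anti-de Sitter space/conformal field theory correspondence. *Phys. Rev. Lett.* 96, 181602, 2006.

[VPYL19] R. Vasseur, A. C. Potter, Y.-Z. You and A. W. W. Ludwig. Entanglement transitions from holographic random tensor networks. *Phys. Rev. B* 100, 134203, 2019.
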